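# Cost Transfer in Receding Horizon Inverse Reinforcement Learning Can Require Superpolynomially Many Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Receding horizon inverse reinforcement learning (RHIRL) learns a state cost from noisy demonstrations, with the aim of reusing it under other noise levels. This paper bounds how well any algorithm can do so. We study a single integrator with Gaussian control noise, periodic costs with $r$ bounded derivatives, and an expert who runs the exact $K$-step planner of RHIRL. Recovering the expert's intended control to accuracy $\epsilon$ takes $\tilde O(\epsilon^{-2})$ demonstrations. For $K\ge2$, transfer to any other noise covariance or horizon, at the same temperature, takes at least $\exp((1-o(1))\rho^{-2}\log^2(1/\epsilon))$ demonstrations in the worst case. Here $\rho$ is the distance from the real states to the nearest complex zero of a partition function of the planner. Transfer to another temperature takes $\exp(\Omega(\epsilon^{-1/r}))$ demonstrations. Both bounds are tight, including the constant $\rho$, when $K=2$ or the costs are small relative to the temperature. For $K=1$, transfer at the same temperature has polynomial sample complexity, and we find its exact exponent.

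## 1 Introduction

Inverse reinforcement learning (IRL) is attractive because a cost can be optimized again when conditions change. RHIRL, proposed by Xu, Gao, and Hsu [1], pursues this benefit for noisy continuous systems. It plans $K$ steps ahead with model-predictive path integral (MPPI) control [2] and executes the first mean control with Gaussian noise. Its cost has a known control term and a learned state term, which is meant to be independent of the noise. We compare the difficulty of two uses of this cost, *imitation* and *transfer*.

The theory in [1] concerns imitation. It bounds the error in the state marginal when the planner stays the same. Transfer across noise levels is supported there by experiments, and transfer across optimizers is left as a question. One might hope to extend the guarantee at a polynomial price, at least for small changes or for added noise.

We show that this is impossible for general smooth costs, even on the system $x_{t+1}=x_t+v_t$ with a known expert model. Noise smooths the cost before it affects the intended control, so the demonstrations hide its fine detail. An expert who looks at least two steps ahead also multiplies that detail by a partition function. Changing the planner requires dividing by this function, and the division turns hidden detail into coarse changes of behavior.

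We give lower bounds for every pair of source and target planners on this system. One estimator attains all of them, provided that $K\le2$ or the costs are small (Table 1).

**Table 1.** Minimax error of the target control from $N$ demonstrations, in the model of Section 3.1. All lower bounds hold for every cost bound $B>0$. The upper bounds marked † require $K\le2$ or $B\le\lambda/(12K^2)$, where $\lambda$ is the temperature.

| What changes | Expert's horizon | Error |
|---|---|---|
| Nothing | any $K$ | $N^{-1/2+o(1)}$ |
| Covariance, horizon, or both | $K=1$ | $N^{-\min(1,\kappa)/2+o(1)}$, with $\kappa$ as in Theorem 2 |
| Covariance, horizon, or both | $K\ge2$ | $\exp(-(\rho+o(1))\sqrt{\log N})$ † |
| Temperature, and possibly the rest | any $K$ | $\Theta((\log N)^{-r})$ † |

## 2 Related Work

Much of the theory of transfer asks whether the expert's exact policy identifies the cost [3–5]. Schlaginhaufen and Kamgarpour [6] show that identifiability alone is insufficient with finite data. For regularized finite MDPs with two experts, they bound the transfer error linearly in the source error, with a constant governed by principal angles. Hao et al. [7] study estimators for transfer between soft control problems. In contrast, our expert executes the *mean* of a soft plan plus noise, as in [1]. We prove that in this model no power of the source error bounds the transfer error when $K\ge2$.

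The closest work on receding horizons is by Jin, Li, and Fridovich-Keil [8]. They characterize identifiability for linear-quadratic problems and observe numerically that inferred objectives transfer across horizons under noise. Our results show what can happen beyond quadratic costs. To our knowledge, they are the first minimax rates for transfer between receding horizon planners.

Our analysis builds on the linear recursion of path integral control [9, 10] and on Gaussian deconvolution. Logarithmic rates for smooth signals are classical [11], as are intermediate rates for analytic signals and linear functionals [12, 13]. When both horizons equal one and the temperature is fixed, our problem is essentially such a linear problem. The reduction to a hardest pair follows Le Cam's method and [14], and the use of complex zeros of partition functions goes back to Yang and Lee [15]. Our contribution is to show that replanning creates a functional with a pole, that no other planner cancels this pole for all costs, and that its location sets the rate.

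## 3 Cost Transfer in Receding Horizon IRL

### 3.1 Overview

Consider the system $x_{t+1}=x_t+v_t$ on $\mathbb R^d$. Fix an integer $r\ge1$ and $B>0$. The unknown state cost belongs to

$$\mathcal G=\Big\{g:\mathbb R^d\to\mathbb R\ :\ g\text{ is }2\pi\text{-periodic in each coordinate},\ \max_{|\alpha|\le r}\|\partial^\alpha g\|_\infty\le B\Big\},$$

with derivatives in the weak sense. Integrals and $L^2$ norms of periodic functions use the uniform probability measure on $[0,2\pi)^d$.

A *planner* is a triple $(\Sigma,K,\lambda)$, consisting of a positive definite noise covariance, a horizon $K\ge1$, and a temperature $\lambda>0$. At state $x_0$, it forms the MPPI distribution over control sequences $V=(v_0,\dots,v_{K-1})$:

$$p_Q(V\mid x_0)\propto\prod_{k=0}^{K-1}\mathcal N(v_k\mid0,\Sigma)\,\exp\Big(-\frac1\lambda\sum_{k=0}^Kg(x_k)\Big).$$

Its *intended control* is $u_g(x)=\mathbb E_Q[v_0\mid x_0=x]$. At time $t$, it executes $v_t\sim\mathcal N(u_g(x_t),\Sigma)$ and replans. This is the controller of [1, Algorithm 1] with exact expectations in place of sampled rollouts.

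The expert runs a *source* planner $(\Sigma,K,\lambda)$. We observe $N$ independent trajectories $(x_0,\dots,x_{T-1})$, with $T\ge2$ and $x_0$ uniform on $[0,2\pi)^d$. We want the behavior of a *target* planner $(\Sigma',K',\lambda')$ under the same cost. Both planners are known. Primes always denote target quantities.

Let $p'_g(\cdot\mid x)$ be the target's state marginal from start state $x$, that is, the average of the laws of $x_0,\dots,x_{T-1}$. We consider two risks:

$$R_N=\inf_{\hat u}\sup_{g\in\mathcal G}\mathbb E\|\hat u-u'_g\|_2,\qquad R_N^{\rm TV}=\inf_{\hat p}\sup_{g\in\mathcal G}\mathbb E\int D_{\rm TV}\big(\hat p(\cdot\mid x),p'_g(\cdot\mid x)\big)\,dx.$$

The infima range over all estimators, whether or not they learn a cost. All parameters other than $N$ are fixed.

### 3.2 What the Demonstrations Reveal

Let $P$ denote convolution with $\mathcal N(0,\Sigma)$. Define the weight $w=e^{-g/\lambda}$ and

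$$h_0=1,\qquad h_k=P(wh_{k-1}),\qquad z=wh_{K-1}.\tag{1}$$

Thus $h_k$ is the partition function of a $k$-step plan, omitting the cost of its start state. We write $h_k[w]$ to show the dependence on $w$. The first planned control has density proportional to $\mathcal N(v\mid0,\Sigma)z(x+v)$. Differentiating the Gaussian gives

$$u_g=\Sigma\nabla\log h_K=\Sigma\nabla\log Pz.\tag{2}$$

Equation (2) gives the intuition for our results. The operator $P$ damps frequency $m$ by $e^{-m^\top\Sigma m/2}$, so the data reveal the frequencies of $z$ with $m^\top\Sigma m$ up to about $\log N$. Imitation needs little else. Transfer involves $w=z/h_{K-1}$. If $K\ge2$, multiplication by $1/h_{K-1}$ moves unobserved frequencies to low ones, which survive the target's noise.

### 3.3 The Zero-Free Radius

The strength of this effect depends on the poles of $1/h_{K-1}$. Each $h_k$ extends to an entire function on $\mathbb C^d$. For $K\ge2$, define

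$$\rho=\inf\big\{\|\Sigma^{-1/2}\operatorname{Im}y\|\ :\ y\in\mathbb C^d,\ g\in\mathcal G,\ h_{K-1}[e^{-g/\lambda}](y)=0\big\}.$$

This number does not depend on the target. It also has a meaning in terms of plans. Completing the square shows that, for real $x$ and $s$,

$$h_k(x+i\Sigma^{1/2}s)=h_k(x)\,e^{\|s\|^2/2}\,\mathbb E\big[e^{is^\top\Sigma^{-1/2}v_0}\big],$$

where $v_0$ is the first control of the $k$-step plan at $x$. So $\rho$ locates the nearest zero of the characteristic function of a standardized planned control. For example, an even mixture of two translates of one distribution, $D$ noise units apart, has such a zero at distance $\pi/D$.

Lemma A.2 shows that $0<\rho<\infty$. It also shows that $\rho$ can be arbitrarily small: for $d=1$ and $\Sigma=\sigma^2$, we have $\limsup_{\lambda\to0}\rho\le\sigma/2$.

### 3.4 Analysis

Our upper bounds for transfer use the following condition, under which $z$ determines $w$ stably:

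$$K\le2\quad\text{or}\quad B\le\frac{\lambda}{12K^2}.\tag{S}$$

**Theorem 1.** *Let $K\ge2$, $\lambda'=\lambda$, and $(\Sigma',K')\ne(\Sigma,K)$. Then both $R_N$ and $R_N^{\rm TV}$ are at least*

$$\exp\big(-(\rho+o(1))\sqrt{\log N}\big).$$

*If (S) holds, both risks equal this expression.*

Hence accuracy $\epsilon$ requires $\log N\ge(1-o(1))\rho^{-2}\log^2(1/\epsilon)$. The leading constant is the same for more noise, less noise, a longer horizon, or a shorter one. The size of the change affects only the $o(1)$ term.

The proof also gives a statement free of sampling. For every $\varepsilon>0$ and all small $\eta$, two costs have source trajectories within KL divergence $O(\eta^2)$, while their target state marginals differ by at least $\exp(-(\rho+\varepsilon)\sqrt{2\log(1/\eta)})$ on average over start states. So no positive power of the source KL divergence bounds the transfer error.

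The lower bound has three steps. We find a cost with a nearby zero that the target does not share. We then show that the resulting pole is visible in the target's behavior. Finally, we perturb $z$ at one unobservable frequency. Appendix B gives the full proof.

### 3.5 Extension to the Remaining Pairs of Planners

**Theorem 2.** *There are constants $c,C>0$ such that the following hold for large $N$.*

*(a) If the two planners coincide, then $cN^{-1/2}\le R_N\le C(\log N)^{d/2}N^{-1/2}$.*

*(b) Let $K=1$ and $\lambda'=\lambda$. Let $\kappa_0$ be the smallest eigenvalue of $\Sigma^{-1}\Sigma'$. Put $\kappa=\kappa_0$ if $K'=1$, and $\kappa=\kappa_0/2$ if $K'\ge2$. Then $R_N=N^{-\min(1,\kappa)/2+o(1)}$.*

*(c) If $\lambda'\ne\lambda$, then $R_N\ge c(\log N)^{-r}$. If (S) also holds, then $R_N\le C(\log N)^{-r}$.*

Part (c) matters for noise robustness too. The control cost in RHIRL is $\frac\lambda2u^\top\Sigma^{-1}u$. If we scale the noise and keep this cost fixed, then $\lambda$ must change, and accuracy $\epsilon$ requires $\exp(\Omega(\epsilon^{-1/r}))$ demonstrations. Appendix C gives the proof.

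All our lower bounds remain valid if the learner may request $N(T-1)$ noisy expert controls at adaptively chosen states. All our upper bounds use a single estimator, which fits a cost to the source controls and replans. We make no claim about its computational efficiency.

## 4 Conclusion

A cost can be independent of the noise while the information about it in the demonstrations depends strongly on the noise. For smooth periodic costs on a single integrator, imitating the exact RHIRL planner is nearly parametric. With $K\ge2$, every change of planner has superpolynomial worst-case sample complexity.

These bounds concern noisy demonstrations and error in behavior. They do not conflict with the transfer experiments of [1], which train without noise and measure return. We have not proved matching upper bounds for $K\ge3$ with large costs, where transfer may be harder still.

## References

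[1] Y. Xu, W. Gao, and D. Hsu. Receding horizon inverse reinforcement learning. *NeurIPS*, 2022.

[2] G. Williams et al. Information theoretic MPC for model-based reinforcement learning. *ICRA*, 2017.

[3] J. Fu, K. Luo, and S. Levine. Learning robust rewards with adversarial inverse reinforcement learning. *ICLR*, 2018.

[4] H. Cao, S. N. Cohen, and Ł. Szpruch. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.

[5] P. Rolland et al. Identifiability and generalizability from multiple experts in inverse reinforcement learning. *NeurIPS*, 2022.

[6] A. Schlaginhaufen and M. Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. *NeurIPS*, 2024.

[7] G.-Y. Hao, L. van der Laan, A. Bibaut, and N. Kallus. Reward transfer from inverse reinforcement learning: A coupled minimax approach. arXiv:2605.27834, 2026.

[8] Z. Jin, J. Li, and D. Fridovich-Keil. Characterizing identifiability and generalization for inverse receding-horizon linear-quadratic regulator problems. arXiv:2609.14053, 2026.

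[9] H. J. Kappen. Linear theory for control of nonlinear stochastic systems. *Physical Review Letters*, 2005.

[10] E. Todorov. Linearly-solvable Markov decision problems. *NeurIPS*, 2006.

[11] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 1991.

[12] C. Butucea and A. B. Tsybakov. Sharp optimality in density deconvolution with dominating bias, I and II. *Theory of Probability and Its Applications*, 2008.

[13] C. Butucea and F. Comte. Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli*, 2009.

[14] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

[15] C. N. Yang and T. D. Lee. Statistical theory of equations of state and phase transitions, I. *Physical Review*, 1952.

[16] M. Reed and B. Simon. *Methods of Modern Mathematical Physics I: Functional Analysis*. Academic Press, 1980.

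## Appendix A. Basic Estimates

Constants $c,C>0$ may depend on the fixed parameters and on auxiliary choices, but never on $N$ or on the frequency scale $\xi\ge1$. In upper bounds they are uniform over $\mathcal G$. Throughout, $\eta=e^{-\xi^2/2}$.

For $m\in\mathbb Z^d$, write $e_m(x)=e^{im\cdot x}$, $\widehat F(m)=\int Fe_{-m}$, and $|m|=|m|_\Sigma=(m^\top\Sigma m)^{1/2}$. Let $\iota=(1,0,\dots,0)$. The periodic kernel of $P$ is $\vartheta=\sum_me^{-|m|^2/2}e_m$. Thus $P$ is a positive semidefinite contraction on $L^2$.

Let $\|F\|_{(R)}$ be the supremum of $|F|$ on the tube $\|\Sigma^{-1/2}\operatorname{Im}y\|\le R$. For periodic $F$ holomorphic near this tube, a contour shift gives the first bound below. The second holds for both $P$ and $P'$ because their kernels are entire:

$$|\widehat F(m)|\le\|F\|_{(R)}e^{-R|m|},\qquad\|P\phi\|_{(R)}\le C_R\|\phi\|_2.\tag{3}$$

Let $X$ be the complex Banach space of periodic $W^{r,\infty}$ functions, with the norm used in $\mathcal G$. Multiplication is continuous on $X$. So $\exp$ is holomorphic on $X$, and $\log$ is holomorphic near each positive function. Equation (1) defines $h_k[w]$ for every $w\in X$, as a homogeneous polynomial of degree $k$.

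In operator products, a function acts by multiplication. For two weights with $\delta=\tilde w-w$, telescoping (1) gives

$$\tilde h_k-h_k=\sum_{j=0}^{k-1}(P\tilde w)^jP(h_{k-1-j}\delta).\tag{4}$$

Write $h=h_{K-1}$, and let $H\delta$ be the right side of (4) for $k=K-1$. Then

$$\tilde z-z=A\delta,\qquad A=h+\tilde wH=\sum_{j=0}^{K-1}(\tilde wP)^jh_{K-1-j}.\tag{5}$$

When $\tilde w=w$, the operator $A$ is the derivative of the map $Z:w\mapsto z$.

**Lemma A.1.** *For weights bounded between two positive constants,*

$$\Big\|\frac{\tilde h_K}{\int\tilde h_K}-\frac{h_K}{\int h_K}\Big\|_2\le C\|\tilde u-u\|_2,\qquad\|\tilde u-u\|_\infty\le C\|\tilde h_K-h_K\|_{C^1}.$$

*The same bounds hold for the target planner.*

*Proof.* The partition functions are bounded above and below and have bounded gradients. The second bound follows from (2). For the first, put $\phi=\log(\tilde h_K/h_K)$ and $\bar\phi=\int\phi$. The Poincaré inequality and (2) give $\|\phi-\bar\phi\|_2\le C\|\tilde u-u\|_2$. Hence $\|\tilde h_K-e^{\bar\phi}h_K\|_2\le C\|\tilde u-u\|_2$. Normalizing both functions proves the claim. ∎

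**Lemma A.2.** *For $K\ge2$, we have $0<\rho<\infty$. For each $\rho_1<\rho$, the norm $\|1/h\|_{(\rho_1)}$ is bounded over $\mathcal G$. If $d=1$ and $\Sigma=\sigma^2$, then $\limsup_{\lambda\to0}\rho\le\sigma/2$.*

*Proof.* Each $h_k$ is at least $e^{-kB/\lambda}$ on $\mathbb R^d$. By (3), its gradient is uniformly bounded on tubes. So $|h_k|\ge c$ on a tube of fixed width, and $\rho>0$. For $w=1+a\cos(\iota\cdot x)$ with small $a>0$, the function $h$ is a nonconstant real trigonometric polynomial in one variable. It has a complex zero, so $\rho<\infty$. The bound on $1/h$ follows from continuity, periodicity, and compactness of $\mathcal G$ in the supremum norm.

For the last claim, take $g=-B\cos x$. As $\lambda\to0$, the density $w/\int w$ tends to a point mass at $0$. Thus $h/(\int w)^{K-1}\to\vartheta(0)^{K-2}\vartheta$ uniformly on tubes. We have $\vartheta(\pi+i\sigma^2/2)=0$, since the terms $m$ and $-1-m$ cancel. Hurwitz's theorem gives nearby zeros of $h$. ∎

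**Lemma A.3.** *If $g,\tilde g\in\mathcal G$ satisfy $\|u_{\tilde g}-u_g\|_\infty\le cN^{-1/2}$ for a small enough $c$, then each risk is at least one quarter of the corresponding distance between their target behaviors.*

*Proof.* The chain rule bounds the KL divergence between the two data laws by $CNT\|u_{\tilde g}-u_g\|_\infty^2\le1/2$, even under adaptive queries. By Pinsker's inequality, the laws share at least half their mass. On the shared mass, the two losses sum to at least the distance between the targets. ∎

We usually apply this lemma to pairs with $\|u_{\tilde g}-u_g\|_\infty\le C\eta$, taking $\xi=\sqrt{\log N}+1$.

**Lemma A.4.** *There is an estimator $\hat g\in\mathcal G$ with $\mathbb E\|u_{\hat g}-u_g\|_2^2\le C(\log N)^d/N$ for all $g\in\mathcal G$ and $N\ge2$.*

*Proof.* As in Lemma A.2, $|h_K|\ge c$ on a fixed tube. By (2) and (3), the Fourier coefficients of $u_g$ decay exponentially, uniformly in $g$. The sample mean of $(x_1-x_0)e_{-m}(x_0)$ estimates the $m$-th coefficient without bias and with variance at most $C/N$. Keeping $|m|\le C\log N$ gives an estimate with the stated error. Project it onto a finite $1/N$-net of $\{u_g:g\in\mathcal G\}$ in $L^2$, and output the corresponding cost. This at most doubles the error and adds $1/N$. ∎

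## Appendix B. Theorem 1 and Proof

### B.1 Sketch

We use $z$ as the coordinate on costs, because the source control depends on it only through $Pz$. In this coordinate, the derivative of a target quantity is integration against $\Phi/h$, for an entire function $\Phi$. Lemmas B.1–B.4 ensure that $\Phi$ is nonzero at a nearby zero of $h$. Lemma B.5 turns this pole into a large Fourier coefficient, and Lemma B.6 turns the coefficient into a pair of costs. Lemma B.7 gives the converse estimate.

### B.2 Proofs

First, we show that different planners have algebraically unrelated partition functions.

**Lemma B.1.** *Let $k,k'\ge1$, $(\Sigma,k)\ne(\Sigma',k')$, and $y\in\mathbb C^d$. There is a finite set of trigonometric polynomials such that, on every finite-dimensional subspace of $X$ containing them, the polynomials $p(w)=h_k[w](y)$ and $p'(w)=h'_{k'}[w](y)$ are irreducible and not proportional.*

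*Proof.* Take $w(x)=\sum_{a=1}^3c_ae^{itn_a\iota\cdot(x-y)}$, with positive integers $t,n_1,n_2,n_3$. Expanding (1) gives

$$p(w)=\sum_{a\in\{1,2,3\}^k}\ \prod_{j=1}^kc_{a_j}\prod_{j,l=1}^kq_{a_ja_l}^{\,k+1-\max(j,l)},\qquad q_{ab}=\tau^{n_an_b},\quad\tau=e^{-\Sigma_{11}t^2/2}.$$

Treat the six entries of the symmetric matrix $q$ as free variables. At $q=I$, this form is $c_1^k+c_2^k+c_3^k$, which is irreducible. The forms of degree $k$ that are zero or reducible make up a Zariski closed set. Hence there is a nonzero polynomial $\Delta(q)$ whose nonvanishing implies irreducibility.

Choose an integer $L>\max(1,\deg\Delta)$ and set $(n_1,n_2,n_3)=(1,L,L^3)$. The six products $n_an_b$ are distinct powers of $L$. So distinct monomials of $\Delta$ become distinct powers of $\tau$, and $\Delta\ne0$ for large $t$.

Thus $p$ is irreducible on a three-dimensional space. It remains irreducible on any larger space, since homogeneous factors would restrict to factors of the same degrees. The same argument applies to $p'$.

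Finally, include $1$ and each $e_m$ for which $m$ is a unit coordinate vector or a sum of two. If $p$ and $p'$ are proportional, then $k=k'$, and evaluation at $w=1$ gives $p=p'$. Since

$$p(e_m)=e^{ikm\cdot y}\exp\Big(-\tfrac12m^\top\Sigma m\sum_{j\le k}j^2\Big),$$

we get $\Sigma=\Sigma'$, a contradiction. ∎

In Lemmas B.2–B.6 we assume the hypotheses of Theorem 1, without (S), and fix $\varepsilon>0$.

**Lemma B.2.** *There are a real cost $g$ with $\|g\|_X<B$ and a point $y_0\in\mathbb C^d$ such that, for $w=e^{-g/\lambda}$:*

1. *$h(y_0)=0$ and $0<\|\Sigma^{-1/2}\operatorname{Im}y_0\|<\rho+\varepsilon$;*
2. *$A=DZ(w)$ is invertible on $L^2$ and on $X$;*
3. *$h'_{K'-1}(y_0)\ne0$.*

*Proof.* A zero $y$ of $h$ is not real. On the complex line $\ell(s)=\operatorname{Re}y+s\operatorname{Im}y$, the function $h$ is positive at $s=0$, so its zero at $s=i$ is isolated. By Rouché's theorem, a nearby zero persists under small changes of $w$. Therefore the positive weights satisfying $\|g\|_X<B$ and property 1 form an open set. It is nonempty: take a cost from the definition of $\rho$ and shrink it slightly.

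For $w$ in this set, consider $w_t=1+t(w-1)$. By (5), $h^{-1}A$ evaluated at $w_t$ is the identity plus a compact operator on $L^2$. It is holomorphic in $t$ near $[0,1]$. At $t=0$ it equals $I+P+\dots+P^{K-1}$, which is invertible. The analytic Fredholm theorem [16, Theorem VI.14] states that such a family on a connected domain, if invertible somewhere, is invertible outside a discrete set. So $A$ is invertible on $L^2$ for a nonempty open subset $\mathcal O$ of our weights. It is then invertible on $X$, because $A\phi=f$ implies $\phi=(f-wH\phi)/h$ and $H$ maps $L^2$ boundedly into $X$.

Property 3 is automatic if $K'=1$. Let $K'\ge2$, and suppose that it fails for every $w\in\mathcal O$ and every zero satisfying property 1. Fix one such pair $(w_*,y_*)$ and its line $\ell$. Let $E$ be the complex span of $w_*$ and of the real and imaginary parts of the polynomials from Lemma B.1, applied with $k=K-1$, $k'=K'-1$, and $y=y_*$.

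Choose a small disk around $s=i$ on whose boundary $h[w_*]\circ\ell$ is nonzero. For $w\in E$ near $w_*$, let $s_1,\dots,s_\nu$ be the zeros of $h[w]\circ\ell$ in the disk, with multiplicity. By the residue theorem, the sums

$$\sum_{a=1}^\nu\big(h'_{K'-1}[w](\ell(s_a))\big)^j,\qquad j=1,\dots,\nu,$$

are holomorphic in $w$. They vanish for real $w$, and hence for complex $w$. Newton's identities show that every summand vanishes.

In particular, $p(w)=0$ implies $p'(w)=0$ for $w\in E$ near $w_*$. So $p'$ vanishes on a nonempty open part of the irreducible hypersurface $\{p=0\}$, and $p$ divides $p'$. This contradicts Lemma B.1. ∎

Fix this $w$ and $y_0$. Transposes refer to the bilinear pairing $\int\phi\chi$. We have

$$H^\top=\sum_{j=0}^{K-2}h_{K-2-j}P(wP)^j,\qquad A^\top\phi=h\phi+H^\top(w\phi).$$

By (3), $H^\top\phi$ is entire and $\|H^\top\phi\|_{(R)}\le C_R\|\phi\|_2$. The same holds for the target operator $H'$. For an entire periodic function $\Gamma$, define

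$$\psi=(A^\top)^{-1}\Gamma,\qquad\Phi=\Gamma-H^\top(w\psi),\qquad\Lambda(\Gamma)=\Phi(y_0).\tag{6}$$

Then $\Phi$ is entire and $\psi=\Phi/h$ on $\mathbb R^d$. The functional $\Lambda$ is linear, and

$$|\Lambda(\Gamma)-\Gamma(y_0)|\le C\|\Gamma\|_2.\tag{7}$$

The derivative of $h'_{K'}$ with respect to $w$ is $P'A'$. Its integral kernel is $G(x,\cdot)=A'^\top[\vartheta'(x-\cdot)]$. By (2), the derivative of $u'$ has kernel

$$U(x,y)=\Sigma'\nabla_x\big(G(x,y)/h'_{K'}(x)\big).$$

Both kernels are jointly smooth and are entire in $y$. Define the complex vector field $\Psi(x)=\Lambda(U(x,\cdot))$. It measures the effect of the pole on the target control.

**Lemma B.3.** *The field $\Psi$ is not identically zero.*

*Proof.* Put $\Theta(x)=\Lambda(G(x,\cdot))$, so that $\Psi=\Sigma'\nabla(\Theta/h'_{K'})$. If $\Psi=0$, then $\Theta$ is a constant multiple of $h'_{K'}=P'z'$. In that case $e^{|m|_{\Sigma'}^2/2}\widehat\Theta(m)$ is bounded in $m$. However, (7) gives

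$$e^{|m|_{\Sigma'}^2/2}\widehat\Theta(m)=\Lambda(A'^\top e_{-m})=h'_{K'-1}(y_0)e^{-im\cdot y_0}+O(1).$$

This is unbounded, since $h'_{K'-1}(y_0)\ne0$ and $\operatorname{Im}y_0\ne0$. ∎

Next, we show that both losses detect this field.

**Lemma B.4.** *For each of the two losses, there is a holomorphic functional $\mathcal F$ on continuous periodic complex vector fields with $D\mathcal F(u')[\Psi]\ne0$. For real fields $u_1,u_2$, the difference $|\mathcal F(u_1)-\mathcal F(u_2)|$ is at most twice the loss between the behaviors they induce.*

*Proof.* For the $L^2$ loss, take a Fourier coefficient of one coordinate, chosen to be nonzero on $\Psi$.

For the total variation loss, let $(\Pi_u\phi)(x)=(P'\phi)(x+u(x))$ be the transition operator. It is holomorphic in $u$ because $\vartheta'$ is entire. Put $E_m(x)=e^{im\cdot(x+u(x))}$. For $t\ge1$,

$$e^{|m|_{\Sigma'}^2/2}\,\Pi_u^te_m=\Pi_u^{t-1}E_m.$$

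At $u=u'$, the derivative of the right side in direction $\Psi$ is

$$\Pi_{u'}^{t-1}\big(i(m\cdot\Psi)E_m\big)+O(1),\tag{8}$$

uniformly in $m$. The map $x\mapsto x+u'(x)$ has Jacobian $\operatorname{Cov}_{Q'}(v_0\mid x)\Sigma'^{-1}$, which is nonsingular. It therefore sends absolutely continuous measures to absolutely continuous measures. For $t\ge2$, the state $x_{t-1}$ has a density given $x_0$. By the Riemann–Lebesgue lemma, (8) is then $o(|m|)$ at each fixed start state.

Choose $x$ and $j$ with $\Psi_j(x)\ne0$, and let $m$ be a large multiple of the $j$-th unit vector. At $x$, the term $t=1$ has order $|m|$ and dominates the others. So the derivative of $T^{-1}\sum_{t<T}\Pi_u^te_m$ in direction $\Psi$ is a nonzero continuous function. For a suitable $\chi$ with $|\chi|\le1$, the functional

$$\mathcal F(u)=\int\chi\cdot\frac1T\sum_{t<T}\Pi_u^te_m$$

has both properties. ∎

**Lemma B.5.** *Let $\psi=\Phi/h$, where $\Phi$ is entire and periodic and $\Phi(y_0)\ne0$. For all large $\xi$, there is $m$ with $\xi<|m|\le C\xi$ and $|\widehat\psi(m)|\ge e^{-(\rho+2\varepsilon)\xi}$.*

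*Proof.* Let $\rho_0=\|\Sigma^{-1/2}\operatorname{Im}y_0\|$, and choose $\beta>0$ with $(1+\beta)\rho_0<\rho+\varepsilon$. Let $S$ be the Fourier sum of $\psi$ over $|m|\le\xi$, and put $\tau=\|\psi-S\|_2$.

The entire function $F=\Phi-hS$ satisfies $F(y_0)=\Phi(y_0)$. On real points it equals $h(\psi-S)$, so $|\widehat F(m)|\le C\tau$. Also $\|F\|_{(R)}\le C_R\xi^de^{R\xi}$, so (3) gives $|\widehat F(m)|\le C_R\xi^de^{-R(|m|-\xi)}$.

Take $R=(\rho_0+1)(1+\beta)/\beta$. Use the first estimate for $|m|\le(1+\beta)\xi$ and the second elsewhere:

$$|\Phi(y_0)|\le\sum_m|\widehat F(m)|e^{\rho_0|m|}\le C\xi^d\tau e^{(\rho+\varepsilon)\xi}+C\xi^d\sum_{|m|>\xi}e^{-|m|}.$$

The last term tends to zero. Hence $\tau\ge c\xi^{-d}e^{-(\rho+\varepsilon)\xi}$.

Since $\psi$ is holomorphic on some tube, its coefficients decay exponentially. For a large constant $C$, the frequencies beyond $C\xi$ therefore contribute at most $\tau^2/2$ to $\tau^2$. Only $O(\xi^d)$ frequencies remain, and one of them satisfies the claim. ∎

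**Lemma B.6.** *For each loss and all large $\xi$, there is $\tilde g\in\mathcal G$ with $\|u_{\tilde g}-u_g\|_\infty\le C\eta$ whose target behavior is at distance at least $e^{-(\rho+3\varepsilon)\xi}$ from that of $g$.*

*Proof.* Take $\mathcal F$ from Lemma B.4 and put $J(\tilde w)=\mathcal F(u'[\tilde w])$. Its derivative at $w$ has the entire kernel $\Gamma(y)=D\mathcal F(u')[U(\cdot,y)]$. Both $D\mathcal F(u')$ and, by (7), $\Lambda$ are given by finite measures. Fubini's theorem yields $\Lambda(\Gamma)=D\mathcal F(u')[\Psi]\ne0$. So Lemma B.5 applies to the function $\psi$ in (6). Let $m$ be the frequency it provides. One of $f=\cos(m\cdot x)$ and $f=\sin(m\cdot x)$ satisfies $|\int\psi f|\ge|\widehat\psi(m)|/2$.

By the holomorphic inverse function theorem, $Z$ has a local inverse on a ball around $z$ in $X$. By uniqueness, this inverse sends real functions to real functions. Shrink the ball so that $J\circ Z^{-1}$ is bounded on it and its real points correspond to costs in $\mathcal G$. Since $\|f\|_X\le C\xi^r$, we can choose $a=c\xi^{-r}$ so that

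$$\varphi(t)=J\big(Z^{-1}(z+taf)\big)-J(w)$$

is holomorphic and bounded by $C$ on $|t|\le2$. Its derivative at zero is $a\int\Gamma A^{-1}f=a\int\psi f$.

Let $n=\lceil\xi^2\rceil$. The Taylor polynomial of degree $n$ is within $C2^{-n}$ of $\varphi$ on $[-1,1]$. Bernstein's inequality bounds the derivative at zero of a degree-$n$ polynomial by $n$ times its maximum on $[-1,1]$. So some $t\in[-1,1]$ satisfies

$$|\varphi(t)|\ge c\xi^{-r-2}e^{-(\rho+2\varepsilon)\xi}-C2^{-n}\ge2e^{-(\rho+3\varepsilon)\xi}.$$

Let $\tilde g$ be the corresponding cost. Lemma B.4 gives the target separation. For the source, we have exactly $\tilde h_K-h_K=tae^{-|m|^2/2}f$. Its $C^1$ norm is at most $Ca\xi\eta\le C\eta$, and Lemma A.1 finishes the proof. ∎

We now turn to the upper bound. The setup below and Lemma B.7 apply to any pair of planners. When $K=1$, we set $\rho=\infty$.

Let $g,\tilde g\in\mathcal G$ be arbitrary costs with $\|u_{\tilde g}-u_g\|_2\le\eta$, and put $b=B/\lambda$. Multiply $\tilde w$ by a constant in $[e^{-2b},e^{2b}]$ so that $\int\tilde h_K=\int h_K$. This shifts $\tilde g$ by a constant and changes no control. Put $\delta=\tilde w-w$ and $\zeta=\tilde z-z$. Lemma A.1 gives $\|P\zeta\|_2\le C\eta$, so

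$$|\widehat\zeta(m)|\le C\min\big(1,\eta e^{|m|^2/2}\big).\tag{9}$$

Applying Lemma A.1 and (4) to the target gives

$$\|u'_{\tilde g}-u'_g\|_\infty\le C\sup_F\Big|\int F\,(\tilde w'-w')\Big|,\tag{10}$$

where $F$ ranges over the functions $\partial^\alpha\vartheta'(x-\cdot)h'_j$ with $x\in\mathbb R^d$, $|\alpha|\le1$, and $j<K'$. These are uniformly bounded on each tube.

**Lemma B.7.** *Assume (S), and let $0<\rho_1<\rho$. Every entire periodic $F$ satisfies*

$$\Big|\int F\delta\Big|\le C\xi^de^{-\rho_1\xi}\|F\|_{(\rho_1)}.$$

*Proof.* We first show that the operator in (5) satisfies $\|\phi\|_2\le C\|A\phi\|_2$ for real $\phi$. For $K=1$, it is the identity. For $K=2$,

$$\int\frac\phi{\tilde w}A\phi=\int\frac{Pw}{\tilde w}\phi^2+\int\phi P\phi\ge c\|\phi\|_2^2.$$

Otherwise $b\le1/(12K^2)$. We have $|\log\tilde w|\le3b$ and $|\log h_j|\le jb$. So (5) gives $\|A-\sum_{j<K}P^j\|\le K(e^{3bK}-1)\le1/2$, while $\sum_{j<K}P^j\succeq I$.

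Now put $\delta_0=\zeta/h$. By (3), (9), and Lemma A.2,

$$\Big|\int F\delta_0\Big|\le C\|F\|_{(\rho_1)}\sum_m\min\big(1,\eta e^{|m|^2/2}\big)e^{-\rho_1|m|}\le C\xi^de^{-\rho_1\xi}\|F\|_{(\rho_1)}.\tag{11}$$

For $|m|\le\xi$, we used that the exponent is convex in $|m|$ and so is largest at $0$ or $\xi$.

Applying (11) to $F=\vartheta(x-\cdot)h_j$ gives $\|H\delta_0\|_\infty\le C\xi^de^{-\rho_1\xi}$. By (5), $A(\delta-\delta_0)=-\tilde wH\delta_0$. Hence $\|\delta-\delta_0\|_2\le C\xi^de^{-\rho_1\xi}$. Together with (11), this proves the lemma. ∎

**Proof of Theorem 1.** Apply Lemmas B.6 and A.3 with $\xi=\sqrt{\log N}+1$. Both risks are at least $\frac14e^{-(\rho+3\varepsilon)\xi}$ for large $N$. Since $\varepsilon$ is arbitrary, the lower bound follows.

For the upper bound, take $\hat g$ from Lemma A.4 and fix $0<\varepsilon<1/2$. For large $N$, Markov's inequality gives $\|u_{\hat g}-u_g\|_2\le N^{-1/2+\varepsilon}$ with probability at least $1-N^{-\varepsilon}$. On this event, use Lemma B.7 and (10) with $\xi=\sqrt{(1-2\varepsilon)\log N}$. Off this event, the controls are bounded. Thus

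$$\mathbb E\|u'_{\hat g}-u'_g\|_\infty\le C\xi^de^{-\rho_1\xi}+CN^{-\varepsilon}.$$

This bounds $R_N$. By the KL chain rule and Pinsker's inequality, it also bounds $R_N^{\rm TV}$ up to a constant. Let $\rho_1\uparrow\rho$ and $\varepsilon\downarrow0$. ∎

## Appendix C. Theorem 2 and Proof

For a weight $w$, let $M_m(w)$ be the $m$-th Fourier coefficient of the corresponding target partition function $h'_{K'}$, divided by its zeroth coefficient. By Lemma A.1, a difference in $M_m$ is at most a constant times the $L^2$ distance between target controls. Every weight constructed below is close to $1$ in $X$, so its cost lies in $\mathcal G$.

When $\lambda'=\lambda$, expanding (1) gives

$$\widehat{h'_{K'}}(m)=\sum_{0=l_0,\,l_1,\dots,\,l_{K'}=m}\ \prod_{j=1}^{K'}\widehat w(l_j-l_{j-1})\,e^{-|l_j|_{\Sigma'}^2/2}.\tag{12}$$

**Proof of (a).** The upper bound is Lemma A.4. For the lower bound, compare $w=1$ with $\tilde w=1+2a\cos(\iota\cdot x)$, where $a=cN^{-1/2}$. The source controls differ by at most $Ca$. All terms of (12) are nonnegative, so $M_\iota(\tilde w)\ge ca$, while $M_\iota(1)=0$. Apply Lemma A.3. This lower bound holds for every target with $\lambda'=\lambda$. ∎

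**Proof of (b).** Here $\delta=\zeta$. Each function $F$ in (10) satisfies $|\widehat F(m)|\le C(1+|m|)e^{-\kappa|m|^2/2}$. This is immediate for $j=0$. The case $j\ge1$ occurs only when $K'\ge2$, and follows from

$$\sum_l(1+|l|)e^{-|l|_{\Sigma'}^2/2-|m-l|_{\Sigma'}^2/2}=e^{-|m|_{\Sigma'}^2/4}\sum_l(1+|l|)e^{-|l-m/2|_{\Sigma'}^2}.$$

Summing against (9) bounds the target error by $C\xi^{d+1}\eta^{\min(1,\kappa)}$. So for every $0<s<\min(1,\kappa)$, the target error is at most $C_s\|u_{\tilde g}-u_g\|_2^s$. Lemma A.4 and Jensen's inequality give the upper bound.

For the lower bound, choose $v\in\mathbb R^d$ with $|v|_\Sigma=1$ and $|v|_{\Sigma'}^2=\kappa_0$. Put $a=c\xi^{-r}$.

If $K'=1$, choose $m=\xi v+O(1)$ in $\mathbb Z^d$ with $|m|\ge\xi$. Compare $1$ with $1+2a\cos(m\cdot x)$. The source controls differ by at most $C\eta$, and $M_m$ differs by $ae^{-|m|_{\Sigma'}^2/2}=\eta^{\kappa+o(1)}$.

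If $K'\ge2$, choose $m=\xi v/2+O(1)$ with $|2m|\ge\xi$. Compare

$$w=1+2a\cos(m\cdot x),\qquad\tilde w=w+2a\cos(2m\cdot x).$$

Again the source controls differ by at most $C\eta$. Put $q=e^{-|m|_{\Sigma'}^2/2}$. The paths in (12) that are new for $\tilde w$ contain a step $\pm2m$, so each has weight at most $q^2$. The zeroth coefficient therefore increases by at most $Cq^2$. The $m$-th coefficient increases by at least $a^2q^2$, through the path $(0,\dots,0,-m,m)$. For $w$, the $m$-th coefficient is at most $Cq$, and both zeroth coefficients lie in $[1,C]$. Hence

$$M_m(\tilde w)-M_m(w)\ge ca^2q^2-Cq^3=\eta^{\kappa+o(1)}.$$

In both cases, Lemma A.3 gives $R_N\ge N^{-\kappa/2+o(1)}$. Combine this with the lower bound from (a). ∎

**Proof of (c).** Put $\gamma=\lambda/\lambda'\ne1$, so that $w'=w^\gamma$. For the lower bound, let $n=\lceil\xi/\sqrt{\Sigma_{11}}\rceil$ and $a=cn^{-r}$. Compare the constant weight $1$ with

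$$w=1+af,\qquad f=\cos(n\,\iota\cdot x)+\cos((n+1)\,\iota\cdot x).$$

Since $h_k-1=aPf+P(w(h_{k-1}-1))$, induction gives $\|h_K-1\|_{C^1}\le C\eta$. So the source controls differ by at most $C\eta$.

For the target, $w^\gamma=1+\gamma af+\frac12\gamma(\gamma-1)a^2f^2+O(a^3)$, and $P'f=O(a^2)$. We also have

$$h'_k-1=P'(w'-1)+P'(h'_{k-1}-1)+P'\big((w'-1)(h'_{k-1}-1)\big).$$

Induction gives, uniformly in $x$,

$$h'_{K'}=1+\tfrac12\gamma(\gamma-1)a^2\sum_{j=1}^{K'}(P')^j(f^2)+O(a^3).$$

The coefficient of $f^2$ at frequency $\iota$ is $1/2$. Thus $|M_\iota(w)|\ge ca^2\ge c\xi^{-2r}$, and Lemma A.3 gives the lower bound.

For the upper bound, use the setup preceding Lemma B.7. Taking $F=e_{-m}$ in that lemma gives $|\widehat\delta(m)|\le C\xi^de^{-\rho_1\xi/2}$ for $|m|\le\xi/2$. Also, $\delta$ is bounded in the Sobolev space $W^{r,2}$. Cauchy–Schwarz on the remaining frequencies gives

$$\Big|\int\delta\phi\Big|\le C\xi^{-2r}\|\phi\|_{W^{r,2}}.\tag{13}$$

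In particular, $\|\delta\|_2^2\le C\xi^{-2r}$. Now substitute $\tilde w^\gamma-w^\gamma=\gamma w^{\gamma-1}\delta+O(\delta^2)$ into (10). The functions $Fw^{\gamma-1}$ are uniformly bounded in $W^{r,2}$, so (13) bounds the linear term. The target error is therefore at most $C\xi^{-2r}$.

Finally, Lemma A.4 and Markov's inequality let us take $\eta=N^{-1/4}$, outside an event of probability at most $N^{-1/4}$. This gives $R_N\le C(\log N)^{-r}$. ∎
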